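# A quasi-triangle inequality for monotone polynomial pairs and the solvability of the generalized polynomial variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized variational inequality defined by polynomial maps $f,g:\mathbb R^n\to\mathbb R^n$. We assume that $f$ is monotone with respect to $g$ on all of $\mathbb R^n$ and that $x\mapsto(g(x),f(x))$ is injective, and we impose no condition on the leading tensors. We prove that $\langle f(x)-f(x'),g(x)-g(x')\rangle$ satisfies the triangle inequality up to a factor depending only on $n$ and the degrees. As a consequence, the pair is coercive modulo a subspace that is computed from its coefficients by linear algebra, with a sharp exponent that does not depend on $n$. On any closed convex set, this subspace gives necessary and sufficient conditions for existence for all constant terms and for uniqueness for all constant terms. On a polyhedron, it reduces the solvability of each individual problem to a system of linear inequalities. In particular, a polynomial pair yields a unique solution for all nonempty closed convex sets and all constant terms if and only if it is strictly monotone on $\mathbb R^n$. Examples show that neither standing assumption can be dropped.

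**Keywords** Generalized variational inequality · Polynomial map · Monotone pair · Coercivity · Global unique solvability · Frank–Wolfe theorem

## 1 Introduction

Let $f,g:\mathbb R^n\to\mathbb R^n$ be polynomial maps with $f(0)=g(0)=0$, let $a,b\in\mathbb R^n$, and let $K\subseteq\mathbb R^n$ be nonempty, closed and convex. The *generalized polynomial variational inequality* $GPVI(a,b,K)$ asks for a point $x\in\mathbb R^n$ with
$$g(x)+b\in K,\qquad \langle f(x)+a,\;y-g(x)-b\rangle\ge0\quad\text{for all }y\in K .$$
It is the polynomial case of a problem of Noor [16]. Its behavior is governed by the function
$$P(x,x'):=\langle f(x)-f(x'),\,g(x)-g(x')\rangle .$$

Pang and Yao [17] proved unique solvability for continuous maps when $g$ is injective and of linear growth and $P(x,x')$ is at least a positive multiple of $\|x-x'\|^2$. Wang, Huang and Xu [21] observed that polynomials often violate these hypotheses, and gave the following substitute. Here $\mathcal A^{(1)}x^{m-1}$ and $\mathcal B^{(1)}x^{l-1}$ are the leading terms of $f$ and $g$.

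**Theorem 1** ([21, Theorem 2]) *Let $b\in K$, and assume that*

(a) *$P(x,x')>0$ whenever $x\ne x'$ and $g(x)+b,\ g(x')+b\in K$;*

(b) *$\langle\mathcal A^{(1)}x^{m-1},\mathcal B^{(1)}x^{l-1}\rangle\ne0$ for $x\ne0$;*

(c) *among $\mathcal A^{(1)}$ and $\mathcal B^{(1)}$, a tensor of maximal order is positive definite.*

*Then $GPVI(a,b,K)$ has exactly one solution for every $a$.*

Hypotheses like (b) and (c) are typical of the subject. Existence theorems for tensor and polynomial complementarity problems [1,9,13,18], for tensor and polynomial variational inequalities [11,22], and for weakly homogeneous problems [2] rest on a condition on the leading terms or on an explicit boundedness assumption. Conditions on leading terms are not intrinsic: a polynomial change of the variable $x$ preserves the problem but can destroy them. This raises two questions. *Does monotonicity of a polynomial pair force coercivity by itself? And what exactly decides existence and uniqueness when the leading terms give no information?*

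We answer both questions for pairs such that $P\ge0$ on $\mathbb R^n\times\mathbb R^n$ and $x\mapsto(g(x),f(x))$ is injective. The key result (Theorem 2) is the inequality
$$P(x,x'')\le C\,\big(P(x,x')+P(x',x'')\big),$$
where $C$ depends only on $n$ and the degrees. It implies that all degeneracy of the pair is carried by one explicit subspace $Z\subseteq\mathbb R^{2n}$, and that the pair is coercive modulo $Z$ with a dimension-free exponent (Theorem 3). Existence and uniqueness for all $a,b$ then depend only on the position of $Z$ relative to $K$. For polyhedral $K$, so does the solvability of each single problem (Theorem 4). For pairs that are strictly monotone on $\mathbb R^n$, conditions (b) and (c) are unnecessary (Theorem 5).

Our monotonicity hypothesis is global, while (a) concerns only $K$, so Theorem 1 is not a special case of these results. If $K$ is a cone with nonempty interior, however, requiring (a) for every $b\in K$ is the same as strict monotonicity on $\mathbb R^n$. Proposition 1 and Example 4 show how far the hypothesis can be localized when $g$ is injective.

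The closest earlier structural results concern $g(x)=x$. A feasible monotone linear complementarity problem is solvable [6], but this fails for polynomial maps that are monotone only on the orthant [14]. A convex polynomial that is bounded below on a polyhedron attains its minimum there [3]. Slot, Steurer and Wiedmer [20] split a convex polynomial into a linear part and a part with an effective strongly convex lower bound, and Theorem 3 is a counterpart of their decomposition for pairs. Their argument uses that the restriction of a polynomial to a line is a polynomial. This tool is not available for pairs: the underlying monotone operator $f\circ g^{-1}$ is only semialgebraic, and a strictly monotone semialgebraic map such as $y/\sqrt{1+y^2}$ can be bounded.

We use instead the parity of the number of real points in a fiber, a classical device in the study of injective real polynomial maps [4]. The surjectivity theorem of [4] was applied to complementarity problems by Pham and Nguyen [18, Proposition 4.9], under a boundedness assumption. For gradient maps, quasi-triangle inequalities appear in Monge–Ampère theory in connection with the engulfing property [8].

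Section 2 fixes notation and proves three lemmas. Section 3 contains the main theorems, followed by examples and corollaries. Section 4 concludes.

## 2 Preliminaries

In tensor notation,
$$f(x)=\sum_{k=1}^{m-1}\mathcal A^{(k)}x^{m-k},\qquad g(x)=\sum_{p=1}^{l-1}\mathcal B^{(p)}x^{l-p},$$
where $m,l\ge2$ and each term is a homogeneous polynomial map of the indicated degree. Put
$$d:=\max\{m,l\}-1,\qquad \delta:=\max\{2,\deg\langle f,g\rangle\}\le m+l-2 .$$

Norms and distances are Euclidean. For $z=(y,w)$ and $z'=(y',w')$ in $\mathbb R^n\times\mathbb R^n$, let
$$q(z):=\langle y,w\rangle,\qquad [z,z']:=\langle y,w'\rangle+\langle y',w\rangle .$$
Then $q(z+z')=q(z)+q(z')+[z,z']$ and $|[z,z']|\le\|z\|\|z'\|$. The symmetric form $[\cdot,\cdot]$ is nondegenerate. We write $V^\sharp$ for the orthogonal complement of a subspace $V$ with respect to it, so that $V^{\sharp\sharp}=V$. Set
$$h:=(g,f),\qquad M:=h(\mathbb R^n).$$
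Thus $0\in M$ and $P(x,x')=q(h(x)-h(x'))$.

**Definition 1** We call $(f,g)$ an *injective monotone pair* if $h$ is injective and $P(x,x')\ge0$ for all $x,x'\in\mathbb R^n$. We call it *strictly monotone* if $P(x,x')>0$ for all $x\ne x'$ in $\mathbb R^n$.

A strictly monotone pair is an injective monotone pair. So is any pair with $P\ge0$ in which $f$ or $g$ is injective.

**Definition 2** Let $W$ be the linear span of $M$. The *null space* of the pair is $Z:=W\cap W^\sharp$.

If $h(x)=\sum_\alpha h_\alpha x^\alpha$ is the expansion in monomials, then $W$ is spanned by the vectors $h_\alpha\in\mathbb R^{2n}$. Hence $Z$ can be computed by Gaussian elimination. Note that $q=0$ on $Z$ and that $M\subseteq Z^\sharp$.

For a nonempty closed convex set $K$, let $K_\infty$ be its recession cone, and put
$$K^+:=\Big\{w:\inf_{y\in K}\langle w,y\rangle>-\infty\Big\},\qquad \Gamma_K:=\{(y,w):y\in K,\ \langle w,y'-y\rangle\ge0\ \ \forall y'\in K\}.$$
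Since $K$ is the intersection of the closed half-spaces containing it, $K_\infty$ is the dual cone of $K^+$. With $c:=(b,a)$,
$$x\text{ solves }GPVI(a,b,K)\iff h(x)+c\in\Gamma_K .$$
The definition of $\Gamma_K$ gives $\Gamma_K\subseteq K\times K^+$ and
$$q(\gamma-\hat\gamma)\le\mu(\hat\gamma):=\langle\hat w,\hat y\rangle-\inf_{y\in K}\langle\hat w,y\rangle\qquad\text{for }\gamma\in\Gamma_K,\ \hat\gamma=(\hat y,\hat w)\in K\times K^+. \tag{1}$$
In particular, $q(\gamma-\gamma')\le0$ for $\gamma,\gamma'\in\Gamma_K$.

We use the theorem of Białynicki-Birula and Rosenlicht [4]: *an injective polynomial map $\mathbb R^n\to\mathbb R^n$ is surjective.* By invariance of domain, such a map is a homeomorphism. Combined with Minty's parametrization [15], this gives maximal monotonicity of $M$.

**Lemma 1** *Let $(f,g)$ be an injective monotone pair. Then $g+\varepsilon f$ is a homeomorphism of $\mathbb R^n$ for every $\varepsilon>0$, and $h$ is a homeomorphism onto the closed set $M$. Moreover, if $q(z-\zeta)\ge0$ for all $\zeta\in M$, then $z\in M$.*

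*Proof* If $g+\varepsilon f$ takes the same value at $x$ and $x'$, then $0\le P(x,x')=-\varepsilon\|f(x)-f(x')\|^2$. Hence $h(x)=h(x')$ and $x=x'$. So $g+\varepsilon f$ is a homeomorphism. In particular $h$ is proper, which gives the second claim.

Given $z=(y,w)$, choose $x$ with $g(x)+f(x)=y+w$. Then $q(z-h(x))=-\|y-g(x)\|^2$. If this number is nonnegative, then $z=h(x)$. □

The next two lemmas contain the algebraic part of the argument. In both, $g:\mathbb R^n\to\mathbb R^n$ is an injective polynomial map and $\psi:\mathbb R^n\to\mathbb R$ is a polynomial, each of degree at most $d$. Given $y^0,u\in\mathbb R^n$, we consider the continuous function
$$\varphi(t):=\psi\big(g^{-1}(y^0+tu)\big),\qquad t\in\mathbb R. \tag{2}$$

**Lemma 2** *There is a nonzero real polynomial $p(t,s)$ of degree at most $2d^n$ such that*
$$p(t,s)\,(s-\varphi(t))\ge0\qquad\text{for all }(t,s)\in\mathbb R^2. \tag{3}$$

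*Proof* Consider $\Phi=(g,\psi):\mathbb C^n\to\mathbb C^{n+1}$, and let $Y$ be the Zariski closure of its image. Since $g(\mathbb R^n)=\mathbb R^n$, the variety $Y$ is an irreducible hypersurface whose projection to the first $n$ coordinates is dense. It is invariant under complex conjugation. Hence it is the zero set of a real polynomial $\chi(y,s)$ that is irreducible over $\mathbb C$ and has positive degree in $s$. Bézout's inequality, applied to the preimage of a generic line, gives $\deg\chi\le d^n$.

The map $\Phi:\mathbb C^n\to Y$ is dominant and the dimensions agree. So there are an integer $k\ge1$ and a proper algebraic subset $Y_0\subset Y$ such that every point of $Y\setminus Y_0$ has exactly $k$ preimages [10, Proposition 7.16]. Enlarge $Y_0$ to contain the points of $Y$ where $\partial\chi/\partial s=0$. It remains a proper subset because $\chi$ is irreducible.

Since $\mathbb R^n$ is Zariski dense in $\mathbb C^n$, some point of $\Phi(\mathbb R^n)$ lies outside $Y_0$. It has exactly one real preimage, and its other preimages come in conjugate pairs. Hence $k$ is odd. It follows that *every* real point of $Y\setminus Y_0$ has a real preimage.

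As $\dim Y_0\le n-1$, the points $y\in\mathbb R^n$ over which $Y_0$ has no point are dense. For such $y$, the only real root of $\chi(y,\cdot)$ is $\psi(g^{-1}(y))$, and this root is simple. Let $\chi_0(y)$ be the leading coefficient of $\chi$ as a polynomial in $s$. Then
$$\chi_0(y)\,\chi(y,s)\,\big(s-\psi(g^{-1}(y))\big)\ge0$$
for these $y$ and all $s$, and by continuity for all $(y,s)\in\mathbb R^{n+1}$.

Finally, choose $y^j\to y^0$ with $\chi_0(y^j)\ne0$. The polynomials $\chi_0(y^j+tu)\chi(y^j+tu,s)$ are nonzero and have degree at most $2d^n$. Divide each by the norm of its coefficient vector, and let $p$ be the limit of a convergent subsequence. Then $p\neq0$, and (3) holds by continuity of $g^{-1}$. □

**Lemma 3** *There is a constant $H=H(n,d)>0$ such that every nondecreasing function of the form* (2) *satisfies*
$$\varphi(1)-\varphi(0)\le H\,\big(\varphi(0)-\varphi(-1)\big).$$

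*Proof* Suppose not. After an increasing affine change of the variable $s$, we obtain nondecreasing functions $\varphi_j$ with
$$\varphi_j(0)=0,\qquad\varphi_j(1)=1,\qquad\varphi_j(-1)\to0,$$
and nonzero polynomials $p_j$ of degree at most $2d^n$ satisfying (3) for $\varphi_j$. Normalizing and passing to a subsequence, we may assume that $p_j\to p\ne0$. Since $\varphi_j\to0$ on $[-1,0]$ and $\varphi_j\ge1$ on $[1,\infty)$,
$$s\,p(t,s)\ge0\quad(-1<t<0,\ s\in\mathbb R),\qquad\qquad p(t,s)\le0\quad(t>1,\ s<1).$$
Write $p=s^k r(t,s)$, where $r(t,0)$ is not the zero polynomial. Choose $t_1\in(-1,0)$ and $t_2>1$ at which $r(\cdot,0)$ does not vanish. The first inequality near $(t_1,0)$ forces $k$ to be odd. The second near $(t_2,0)$ forces $k$ to be even. This is a contradiction. □

## 3 Main results

We first prove the quasi-triangle inequality and the structure theorem that follows from it. We then apply them to $GPVI(a,b,K)$.

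**Theorem 2** *There is a constant $C=C(n,d)\ge2$ such that every injective monotone pair of degree at most $d$ satisfies*
$$P(x,x'')\le C\,\big(P(x,x')+P(x',x'')\big)\qquad\text{for all }x,x',x''\in\mathbb R^n.$$

*Proof* Assume first that $g$ is injective. Then $T:=f\circ g^{-1}$ is a monotone map on $\mathbb R^n$. Fix $y\in\mathbb R^n$ and put $E(u):=\langle T(y+u)-T(y),u\rangle$. The function $t\mapsto\langle T(y+tu),u\rangle$ is nondecreasing and has the form (2) with $\psi=\langle f,u\rangle$. Lemma 3 therefore gives $E(u)\le HE(-u)$ for every $u$.

For all $u,v\in\mathbb R^n$ we have the identity
$$\sum_{\sigma,\tau=\pm1}\big\langle T(y+\sigma u)-T(y+\tau v),\,\sigma u-\tau v\big\rangle=2\big(E(u)+E(-u)+E(v)+E(-v)\big).$$
Indeed, the summand equals
$$E(\sigma u)+E(\tau v)-\tau\langle T(y+\sigma u)-T(y),v\rangle-\sigma\langle T(y+\tau v)-T(y),u\rangle,$$
and the last two terms cancel in the sum. All four summands are nonnegative, so
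$$\langle T(y+u)-T(y+v),u-v\rangle\le2(1+H)\big(E(u)+E(v)\big).$$
Taking $y=g(x')$, $y+u=g(x)$ and $y+v=g(x'')$ proves the claim with $C=2(1+H)$.

In general, $g+\varepsilon f$ is injective for $\varepsilon>0$ by Lemma 1. The pair $(f,g+\varepsilon f)$ has degree at most $d$, and its function $P$ is $P(x,x')+\varepsilon\|f(x)-f(x')\|^2\ge0$. Apply the first case to this pair and let $\varepsilon\to0$. □

**Theorem 3** *Let $(f,g)$ be an injective monotone pair with null space $Z$.*

(i) *$M+Z=M$, and $P(x,x')=0$ if and only if $h(x)-h(x')\in Z$. In particular, the pair is strictly monotone if and only if $Z=\{0\}$.*

(ii) *There is $\kappa>0$, depending on the pair, such that*
$$\operatorname{dist}(h(x),Z)\le\kappa\,\big(1+\langle f(x),g(x)\rangle\big)^{1-1/\delta}\qquad\text{for all }x\in\mathbb R^n. \tag{4}$$

*Proof* (i) If $z,\zeta\in M$ and $\nu\in Z$, then $q(z+\nu-\zeta)=q(z-\zeta)\ge0$. So $z+\nu\in M$ by Lemma 1. Also, $h(x)-h(x')\in Z$ implies $P(x,x')=0$, because $q=0$ on $Z$.

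Conversely, let $z,z+\nu\in M$ with $q(\nu)=0$. For each $\zeta\in M$, the function
$$\lambda_\zeta(t):=q(z+t\nu-\zeta)=q(z-\zeta)+t\,[\nu,z-\zeta]$$
is affine. By Lemma 1,
$$I:=\{t:z+t\nu\in M\}=\{t:\lambda_\zeta(t)\ge0\text{ for all }\zeta\in M\}.$$
Thus $I$ is an interval containing $[0,1]$.

Suppose that $t-1,t\in I$. Since $q(\nu)=0$, Theorem 2 gives $\lambda_\zeta(t-1)\le C\lambda_\zeta(t)$. Hence, for all $\zeta\in M$,
$$\lambda_\zeta(t+1/C)=\lambda_\zeta(t)+\frac{\lambda_\zeta(t)-\lambda_\zeta(t-1)}{C}\ge\frac{\lambda_\zeta(t)}C\ge0 .$$
So $t+1/C\in I$, and $I$ is unbounded above. By symmetry $I=\mathbb R$. Each $\lambda_\zeta$ is then constant, that is, $[\nu,z-\zeta]=0$ for all $\zeta\in M$. Since $0\in M$, this gives $\nu\in W^\sharp$. As $\nu\in W$, we obtain $\nu\in Z$. The last assertion of (i) follows because $Z\subseteq M$ and $h$ is injective.

(ii) For $z,\zeta\in M$ we have $[z,\zeta]=q(z)+q(\zeta)-q(z-\zeta)$. Monotonicity and Theorem 2, with middle point $x'=0$, give
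$$|[z,\zeta]|\le C\,\big(q(z)+q(\zeta)\big). \tag{5}$$
We combine this with three elementary estimates, in which $\kappa_1,\kappa_2,\kappa_3$ are constants and $R\ge1$ is arbitrary.

First, $z\mapsto\max_{\|x\|\le1}|[z,h(x)]|$ is a seminorm on $W$ with kernel $Z$. Hence
$$\operatorname{dist}(z,Z)\le\kappa_1\max_{\|x\|\le1}|[z,h(x)]|\qquad(z\in W).$$
Second, let $\pi$ be a polynomial of degree at most $d$ with $\pi(0)=0$. Passing from $\pi(x)$ to $\pi(Rx)$ multiplies each nonzero coefficient by at least $R$. By equivalence of norms on the space of such polynomials,
$$\max_{\|x\|\le1}|\pi(x)|\le\frac{\kappa_2}{R}\max_{\|x\|\le R}|\pi(x)| .$$
Third, $q(h(x))\le\kappa_3R^\delta$ for $\|x\|\le R$.

Now let $z\in M$, and take $\pi(x)=[z,h(x)]$ and $R=(1+q(z))^{1/\delta}$. By (5),
$$\operatorname{dist}(z,Z)\le\frac{\kappa_1\kappa_2C}{R}\big(q(z)+\kappa_3R^\delta\big)\le\kappa_1\kappa_2C(1+\kappa_3)R^{\delta-1},$$
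which is (4). □

We record one consequence. With $\kappa':=\max\{1,3^{\delta-1}\kappa^\delta\}$, every $z\in M$ and $\rho\ge1$ satisfy
$$q(z)\le\rho\operatorname{dist}(z,Z)+\rho^2\quad\Longrightarrow\quad\operatorname{dist}(z,Z)\le\kappa'\rho^{\delta-1}. \tag{6}$$
Indeed, let $r=\operatorname{dist}(z,Z)$. The claim is clear if $r\le\rho$. Otherwise $1+q(z)\le3\rho r$, and (4) gives $r^\delta\le\kappa^\delta(3\rho r)^{\delta-1}$.

We turn to the variational inequality. Define the convex set
$$D_K:=(K\times K^+)+Z^\sharp .$$
It depends on $f$ and $g$ only through $Z$. Part (i) below is in the spirit of the range theorem of Brezis and Haraux [5].

**Theorem 4** *Let $(f,g)$ be an injective monotone pair, let $K$ be nonempty, closed and convex, and write $c=(b,a)$.*

(i) *If $GPVI(a,b,K)$ is solvable, then $c\in D_K$. If $c$ lies in the relative interior of $D_K$, then the problem is solvable.*

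(ii) *If $K$ is a polyhedron, the problem is solvable if and only if $c\in D_K$. In that case it has a solution $x^*$ with $\|h(x^*)\|\le\kappa_K(1+\|c\|)^{\delta-1}$, where $\kappa_K$ does not depend on $c$.*

(iii) *If $x^*$ is a solution, then $h+c$ maps the solution set homeomorphically onto the closed convex set $\Gamma_K\cap(h(x^*)+c+Z)$.*

(iv) *The problem has at least one solution for every $(a,b)$ if and only if*
$$Z\cap(K_\infty\times K^+)=\{0\}. \tag{7}$$
*It has at most one solution for every $(a,b)$ if and only if*
$$Z\cap(\Gamma_K-\Gamma_K)=\{0\}. \tag{8}$$

*Proof* Solvability implies $c\in\Gamma_K-M\subseteq D_K$. We now let $c\in D_K$ and prove the existence claims in (i) and (ii).

*Step 1: regularization.* Let $S(y,w):=(w,y)$ and $0<\varepsilon\le1$. For $z,\xi\in\mathbb R^{2n}$,
$$q(z+\varepsilon Sz+\xi)=(1+\varepsilon^2)q(z)+\varepsilon\|z\|^2+[z,\xi]+\varepsilon\langle z,\xi\rangle+q(\xi). \tag{9}$$
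The map $(f+\varepsilon g)\circ(g+\varepsilon f)^{-1}$ is continuous by Lemma 1. It is strongly monotone by (9), applied with $\xi=0$ and $z=h(x)-h(x')$. A variational inequality with a continuous strongly monotone map is solvable on every nonempty closed convex set [7, Theorem 2.3.3]. Hence there is $z_\varepsilon\in M$ with
$$z_\varepsilon+\varepsilon Sz_\varepsilon+c\in\Gamma_K. \tag{10}$$

*Step 2: an estimate.* Fix $c'\in D_K$ and write $c'=\hat\gamma+\eta$ with $\hat\gamma\in K\times K^+$ and $\eta\in Z^\sharp$. Apply (1) to the point (10), and expand by (9) with $\xi=c-\hat\gamma=c-c'+\eta$. We have
$$\varepsilon\langle z_\varepsilon,\xi\rangle\ge-\tfrac\varepsilon2\|z_\varepsilon\|^2-\tfrac12\|\xi\|^2,$$
and, because the exponent in (4) is less than one,
$$|[z_\varepsilon,\eta]|\le\|\eta\|\operatorname{dist}(z_\varepsilon,Z)\le\tfrac12q(z_\varepsilon)+\text{const}.$$
It follows that
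$$\sup_{0<\varepsilon\le1}\Big(\tfrac12q(z_\varepsilon)+\tfrac\varepsilon2\|z_\varepsilon\|^2+[z_\varepsilon,c-c']\Big)<\infty\qquad\text{for each }c'\in D_K. \tag{11}$$
Taking $c'=c$ shows that $q(z_\varepsilon)$ is bounded and that $\varepsilon z_\varepsilon\to0$ as $\varepsilon\to0$. By (4), $\operatorname{dist}(z_\varepsilon,Z)$ is bounded.

*Step 3: passage to the limit.* We claim that a solution exists as soon as there is a subspace $Z'\subseteq Z$ such that $\operatorname{dist}(z_\varepsilon,Z')$ is bounded and $\Gamma_K+Z'$ is closed. Indeed, subtract from $z_\varepsilon$ its Euclidean projection onto $Z'$. The resulting points are bounded and lie in $M$, so they have a cluster point $\bar z\in M$ as $\varepsilon\to0$. By (10), $\bar z+c\in\Gamma_K+Z'$. Thus $\bar z+\nu+c\in\Gamma_K$ for some $\nu\in Z$, and $\bar z+\nu\in M$ gives a solution.

If $K$ is a polyhedron, then $\Gamma_K$ is a finite union of polyhedra. So $\Gamma_K+Z$ is closed, and we take $Z'=Z$.

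If $c$ lies in the relative interior of $D_K$, let $V$ be the span of $D_K-D_K$ and take $Z'=V^\sharp$. Then $Z'\subseteq Z$, because $V\supseteq Z^\sharp$. Using (11) with $c'=c\pm\xi$ for small $\xi\in V$ shows that $[z_\varepsilon,\xi]$ is bounded for each $\xi\in V$. Hence $\operatorname{dist}(z_\varepsilon,Z')$ is bounded. If $(u,v)\in Z'$, then $v$ is orthogonal to $K-K$ and $u$ is orthogonal to $K^+$, so $\pm u\in K_\infty$. For $(y,w)\in\Gamma_K$ and $y'\in K$ we therefore have $y+u\in K$ and
$$\langle w+v,\,y'-y-u\rangle=\langle w,y'-y\rangle\ge0 .$$
So $\Gamma_K+Z'=\Gamma_K$, which is closed. This proves (i) and the first claim of (ii).

*Step 4: the bound in* (ii). Hoffman's bound [12] implies the following: if $\Pi$ is a fixed finite union of polyhedra and $L$ is a fixed subspace, then each $\zeta\in\Pi+L$ is congruent modulo $L$ to a point of $\Pi$ of norm $O(1+\|\zeta\|)$. So we can write $c=\hat\gamma+\eta$ with $\hat\gamma\in K\times K^+$ and $\eta\in Z^\sharp$, both of norm $O(1+\|c\|)$. The infimum in (1) is attained on a fixed finite subset of $K$, so $\mu(\hat\gamma)=O((1+\|c\|)^2)$.

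Let $z\in M$ satisfy $z+c\in\Gamma_K$. By (1), $q(z+\eta)\le\mu(\hat\gamma)$, and hence
$$q(z)\le\|\eta\|\operatorname{dist}(z,Z)+\mu(\hat\gamma)+\|\eta\|^2 .$$
By (6), $\operatorname{dist}(z+c,Z)=O((1+\|c\|)^{\delta-1})$. Hoffman's bound with $\Pi=\Gamma_K$ and $L=Z$ now gives $\gamma\in\Gamma_K\cap(z+c+Z)$ of norm $O((1+\|c\|)^{\delta-1})$. Then $\gamma-c\in M$ is the image of the required solution.

*Step 5: proof of* (iii). If $x$ and $x^*$ are solutions, then $P(x,x^*)\le0$ by (1). So $h(x)-h(x^*)\in Z$ by Theorem 3. Together with $M+Z=M$ and Lemma 1, this identifies the solution set with the stated closed set. If $(y,w)$ and $(y',w')$ lie in that set, then $q$ vanishes on their difference. So the nonnegative numbers $\langle w,y'-y\rangle$ and $\langle w',y-y'\rangle$ have sum zero. Thus both $y$ and $y'$ minimize both $\langle w,\cdot\rangle$ and $\langle w',\cdot\rangle$ on $K$, which gives convexity.

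*Step 6: proof of* (iv). By (i), the problem is solvable for all $c$ if and only if $D_K=\mathbb R^{2n}$. Since $D_K$ is convex, this means that no functional $[\nu,\cdot]$ with $\nu\ne0$ is bounded below on $D_K$. For $\nu=(u,v)$, this functional is bounded below exactly when $\nu\in Z$, $v\in K^+$ and $u\in K_\infty$. This gives (7).

Condition (8) implies uniqueness by (iii). Conversely, let $0\ne\nu=\gamma-\gamma'\in Z$ with $\gamma,\gamma'\in\Gamma_K$. For $c=\gamma'$, the points $0$ and $\nu$ of $M$ give two solutions. □

To make (ii) explicit, let $K=\{y:Ly\ge e\}$ for a matrix $L$ and a vector $e$, and let $(u^j,v^j)$ be a basis of $Z$. Then $GPVI(a,b,K)$ is solvable if and only if the linear system
$$Ly\ge e,\qquad\lambda\ge0,\qquad\langle v^j,y-b\rangle+\langle u^j,L^\top\lambda-a\rangle=0\quad\text{for all }j$$
has a solution $(y,\lambda)$. Hence, for rational data and a pair known to be injective monotone, solvability can be decided in polynomial time.

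The next theorem removes conditions (b) and (c) of Theorem 1 for globally strictly monotone pairs, and shows that this hypothesis is the exact one.

**Theorem 5** *For polynomial maps $f$ and $g$, the following are equivalent:*

(i) *the pair $(f,g)$ is strictly monotone on $\mathbb R^n$;*

(ii) *$GPVI(a,b,K)$ has exactly one solution for all $a,b$ and every nonempty closed convex set $K$.*

*In this case there is a constant $\kappa'$, independent of $a$, $b$ and $K$, such that the solution $x^*$ satisfies*
$$\|(g(x^*),f(x^*))\|\le\kappa'\,\big(1+\|a\|+\operatorname{dist}(b,K)\big)^{\delta-1}. \tag{12}$$

*Proof* Under (i) we have $Z=\{0\}$ by Theorem 3, so (ii) follows from Theorem 4(iv). Conversely, suppose that $x\ne x'$ and $P(x,x')\le0$. Let $K$ be the segment from $g(x)$ to $g(x')$, and take $b=0$ and $a=-f(x)$. Then both $x$ and $x'$ are solutions.

To prove (12), let $\hat y$ be the point of $K$ nearest to $b$, and put $\rho=1+\|a\|+\|\hat y-b\|$. Testing the variational inequality with $\hat y$ gives
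$$q(h(x^*))\le\langle f(x^*)+a,\hat y-b\rangle-\langle a,g(x^*)\rangle\le\rho\|h(x^*)\|+\rho^2 .$$
Now apply (6). □

If $g$ is injective, as in the theorem of Pang and Yao, unique solvability needs strict monotonicity only on $K-K_\infty$.

**Proposition 1** *Let $g$ be injective, let $K$ be nonempty, closed and convex, and fix $b$. Suppose that $P(x,x')>0$ whenever $x\ne x'$ and $g(x)+b,\ g(x')+b\in K-K_\infty$. Then $GPVI(a,b,K)$ has exactly one solution for every $a$.*

*Proof* Uniqueness follows from (1). Let $T(y):=f(g^{-1}(y-b))$, and let $\mathcal N_K$ be the normal cone operator. Since $T$ is continuous and monotone on $K$, the operator $T+\mathcal N_K$ is maximal monotone. Its range therefore lies between a convex set and the closure of that set [19, Theorem 12.41 and Example 12.48].

If this range is not $\mathbb R^n$, some functional $\langle u,\cdot\rangle$ with $u\ne0$ is bounded above on it. Then $\langle u,v\rangle\le0$ for every normal vector $v$ of $K$, so $u\in K_\infty$. Fix $y\in K$. The function $\varphi(t):=\langle T(y+tu),u\rangle$ is strictly increasing on $\mathbb R$ and bounded above. For $t>0$, apply Lemma 3 with $\psi=-\langle f,u\rangle$, base point $y-b+tu$ and direction $-tu$. This gives
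$$\varphi(t)-\varphi(0)\le H\big(\varphi(2t)-\varphi(t)\big).$$
As $t\to\infty$, the right side tends to zero and the left side does not. Hence the range is $\mathbb R^n$. □

The following examples illustrate the results and the role of the hypotheses.

**Example 1** (The exponents) Let $n=1$, $f(x)=x$ and $g(x)=x^{\delta-1}$ with $\delta$ even. Then $|g|=(fg)^{1-1/\delta}$, and for $K=\mathbb R$ we have $|g(x^*)|=|a|^{\delta-1}$. So the exponents in (4) and (12) cannot be lowered as functions of $\delta$.

Next let $n\ge2$, $K=\mathbb R^n$, $a=(-t,0,\dots,0)$ and
$$\tau(x)=(x_1,\ x_2-x_1^2,\ \dots,\ x_n-x_{n-1}^2).$$
The pair $f=g=\tau$ is strictly monotone, has $\delta=4$, and violates (b) and (c) of Theorem 1. Its solution has $x_n^*=t^{2^{n-1}}$. Thus a dimension-free exponent is possible for $h(x^*)$ but not for $x^*$ itself. The nonmonotone pair $f=\tau$, $g(x)=x$ has the same unique solution. So without monotonicity there is no dimension-free exponent even for $g(x^*)$.

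**Example 2** (A nonzero null space) With $s=x_1+x_2^2$, let
$$g(x)=(s+s^3,\ x_2),\qquad f(x)=(s^3+x_2,\ -s-s^3).$$
Then $g$ is injective and $P=(s+s^3-s'-s'^3)(s^3-s'^3)\ge0$. The space $W$ is spanned by $(1,0;0,-1)$, $(1,0;1,-1)$ and $(0,1;1,0)$, and $Z$ is spanned by the last of these vectors. By Theorem 4(ii), $GPVI(a,b,\mathbb R^2_+)$ is solvable if and only if $a_2+b_1\ge0$.

**Example 3** (Injectivity of $h$ is needed) Let $g(x)=(x_1^2-x_2^2,\,2x_1x_2)$ and $f(x)=(2x_1^2,\,2x_1x_2)$. Then $M$ is the graph of the maximal monotone map $y\mapsto y+(\|y\|,0)$, but $h(-x)=h(x)$. For $x=(0,t)$, $x'=0$ and $x''=(1,0)$,
$$P(x,x')=0,\qquad P(x',x'')=2,\qquad P(x,x'')=2(1+t^2),$$
so no quasi-triangle inequality holds. Moreover $Z=\{0\}$, yet there is no solution for $K=\mathbb R^2$ and $a=(1,0)$.

**Example 4** (Monotonicity on $K$ is not enough) Let
$$g(x)=(x_1,\ (1+x_1^2)x_2),\qquad f(x)=(-x_2,\ (1+x_1^2)x_2),\qquad K=[1,\infty)^2,\qquad a=b=0 .$$
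Here $g$ is a diffeomorphism, and $T=f\circ g^{-1}$ is given by $T(y)=(-y_2/(1+y_1^2),\,y_2)$. On $K$, the symmetric part of the Jacobian of $T$ has positive diagonal and determinant
$$\frac{2y_1y_2-1/4}{(1+y_1^2)^2}>0 .$$
So condition (a) of Theorem 1 holds. But $T_1<0$ on $K$, whereas a solution requires $T(y)\in K^+=\mathbb R^2_+$. Hence $K-K_\infty$ cannot be replaced by $K$ in Proposition 1. An example of this kind with noninjective $g$ is [18, Example 4.1].

For $K=\mathbb R^n_+$ we obtain the *generalized polynomial complementarity problem* [13,18]
$$0\le g(x)+b\ \perp\ f(x)+a\ge0 . \tag{13}$$

**Corollary 1** *For an injective monotone pair and given $a,b$, the following are equivalent:*

(i) *problem* (13) *has a solution;*

(ii) *some $x$ satisfies $g(x)+b\ge0$ and $f(x)+a\ge0$;*

(iii) *$\langle u,a\rangle+\langle v,b\rangle\ge0$ for all $(u,v)\in Z$ with $u,v\ge0$.*

*Moreover,* (13) *has exactly one solution for all $a,b$ if and only if $Z$ contains no nonzero $(u,v)$ with $u_iv_i=0$ for all $i$.*

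*Proof* Here $D_K=\mathbb R^{2n}_+ +Z^\sharp$, and by Farkas' lemma (iii) says that $c\in D_K$. Clearly (i) implies (ii). Condition (ii) implies $c\in D_K$ because $M\subseteq Z^\sharp$, and this implies (i) by Theorem 4(ii).

For the last claim, note that $\Gamma_K-\Gamma_K=\{(u,v):u_iv_i\le0\text{ for all }i\}$ and that $\sum_iu_iv_i=0$ on $Z$. So the stated condition is equivalent to (8), and it implies (7). □

Finally, consider the map behind the generalized normal equation of Pang and Yao,
$$r(x):=g(x)+b-\Pi_K\big(g(x)+b-f(x)-a\big),$$
where $\Pi_K$ is the Euclidean projection onto $K$.

**Corollary 2** *If $(f,g)$ is strictly monotone on $\mathbb R^n$, then $r$ is a homeomorphism of $\mathbb R^n$ for all $a,b$ and every nonempty closed convex set $K$. Moreover,*
$$\|h(x)\|\le\kappa'\big(1+\|a\|+\operatorname{dist}(b,K)+2\|r(x)\|\big)^{\delta-1}\qquad\text{for all }x\in\mathbb R^n.$$

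*Proof* We have $r(x)=v$ if and only if $x$ solves $GPVI(a-v,b-v,K)$. By Theorem 5, $r$ is a continuous bijection, hence a homeomorphism. The estimate follows from (12). □

## 4 Conclusions

An injective polynomial pair that is monotone on $\mathbb R^n$ satisfies a quasi-triangle inequality, and is therefore coercive modulo an explicit subspace $Z$. For such pairs, $Z$ takes over the role played by the leading tensors in earlier work. It characterizes existence and uniqueness for all constant terms on every closed convex set, and it decides each individual problem on a polyhedron. For globally strictly monotone pairs it vanishes, so no growth hypothesis is needed.

The exponents obtained here are explicit, but the constant $H(n,d)$ comes from a compactness argument. It remains open whether the constants in (4) and (12) can be bounded by a single exponential in the bit size of the coefficients, as the corresponding constants are for convex polynomials [20].

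## References

1. Bai, X.L., Huang, Z.H., Wang, Y.: Global uniqueness and solvability for tensor complementarity problems. J. Optim. Theory Appl. **170**, 72–84 (2016)
2. Bai, X.L., Zheng, M.M., Huang, Z.H.: Unique solvability of weakly homogeneous generalized variational inequalities. J. Glob. Optim. **80**, 921–943 (2021)
3. Belousov, E.G., Klatte, D.: A Frank–Wolfe type theorem for convex polynomial programs. Comput. Optim. Appl. **22**, 37–48 (2002)
4. Białynicki-Birula, A., Rosenlicht, M.: Injective morphisms of real algebraic varieties. Proc. Am. Math. Soc. **13**, 200–203 (1962)
5. Brezis, H., Haraux, A.: Image d'une somme d'opérateurs monotones et applications. Israel J. Math. **23**, 165–186 (1976)
6. Cottle, R.W., Pang, J.S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
7. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
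8. Forzani, L., Maldonado, D.: Properties of the solutions to the Monge–Ampère equation. Nonlinear Anal. **57**, 815–829 (2004)
9. Gowda, M.S.: Polynomial complementarity problems. Pac. J. Optim. **13**, 227–241 (2017)
10. Harris, J.: Algebraic Geometry: A First Course. Springer, New York (1992)
11. Hieu, V.T.: Solution maps of polynomial variational inequalities. J. Glob. Optim. **77**, 807–824 (2020)
12. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
13. Ling, L., Ling, C., He, H.: Properties of the solution set of generalized polynomial complementarity problems. arXiv:1905.00670 (2019)
14. Megiddo, N.: A monotone complementarity problem with feasible solutions but no complementary solutions. Math. Program. **12**, 131–132 (1977)
15. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
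16. Noor, M.A.: Quasi variational inequalities. Appl. Math. Lett. **1**, 367–370 (1988)
17. Pang, J.S., Yao, J.C.: On a generalization of a normal map and equation. SIAM J. Control Optim. **33**, 168–184 (1995)
18. Pham, T.S., Nguyen, C.H.: Complementary problems with polynomial data. arXiv:1908.00332 (2019)
19. Rockafellar, R.T., Wets, R.J.B.: Variational Analysis. Springer, Berlin (1998)
20. Slot, L., Steurer, D., Wiedmer, M.: Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440 (2025)
21. Wang, J., Huang, Z.H., Xu, Y.: Existence and uniqueness of solutions of the generalized polynomial variational inequality. Optim. Lett. **14**, 1571–1582 (2020)
22. Wang, Y., Huang, Z.H., Qi, L.: Global uniqueness and solvability of tensor variational inequalities. J. Optim. Theory Appl. **177**, 137–152 (2018)
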